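# A short proof of the mean squared error bound for CV in discriminant analysis when the dimension and the sample sizes are large

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the leave-one-out cross-validation (CV) estimator of a probability of misclassification for two normal populations. Nakagawa (2018) showed that, when the dimension is proportional to the total sample size $N$, the covariance of two leave-one-out indicators and the mean squared error of CV are both $O(N^{-1})$. We give an elementary proof under the same assumptions. Each indicator is compared with the indicator that one coordinate of a uniform random point on a sphere lies below a fixed level. The comparison fails for two given observations at once with probability $O(N^{-1})$, and this suffices. No characteristic function or matrix expansion is used. The order of the bias follows as a corollary.

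*2020 Mathematics Subject Classification.* Primary 62H30; Secondary 62H12.

*Key words and phrases.* Discriminant analysis; Cross-validation; Mean squared error; Orthogonal invariance; High-dimensional.

## 1. Introduction

The problem treated here is to estimate how often a rule built from training data misclassifies a new observation. For $g=1,2$, let $\boldsymbol x_{g1},\dots,\boldsymbol x_{gN_g}$ be independent observations from a $p$-variate population $\Pi_g$, with sample mean $\bar{\boldsymbol x}_g$. Put $N=N_1+N_2$ and $n=N-2$, and let $\boldsymbol S$ be the pooled sample covariance matrix, with divisor $n$. We use the discriminant function of Fujikoshi and Seo (1998),
$$
D_b(\boldsymbol x)=(\boldsymbol x-\bar{\boldsymbol x}_2)^\top\boldsymbol S^{-1}(\boldsymbol x-\bar{\boldsymbol x}_2)-b\,(\boldsymbol x-\bar{\boldsymbol x}_1)^\top\boldsymbol S^{-1}(\boldsymbol x-\bar{\boldsymbol x}_1).
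$$
For $b=1$ it is twice Fisher's linear discriminant function. Given a fixed cut-off point $c$, the rule assigns $\boldsymbol x$ to $\Pi_2$ when $D_b(\boldsymbol x)\le c$. The probability of misclassification and its CV estimator are
$$
P(2|1)=\Pr\{D_b(\boldsymbol x)\le c\mid \boldsymbol x\in\Pi_1\},\qquad
\hat P_{CV}=\frac1{N_1}\sum_{i=1}^{N_1}Y_i,\qquad Y_i=1\big(D_b^{(-i)}(\boldsymbol x_{1i})\le c\big).
$$
Here the probability is taken over both $\boldsymbol x$ and the training data, and the superscript $(-i)$ means that $\boldsymbol x_{1i}$ has been deleted from the training data.

The estimator goes back to Lachenbruch and Mickey (1968). For $p$ comparable with $N$ and a known covariance matrix, its moments were studied by Zollanvari *et al.* (2011). For an unknown covariance matrix, Nakagawa (2018, Theorem 4) showed that $\mathrm{Cov}(Y_1,Y_2)$ and the mean squared error (MSE) of $\hat P_{CV}$ are $O(N^{-1})$. That proof, the only one known to us, represents two leave-one-out scores by a central and a noncentral $4\times4$ Wishart matrix. It then expands their joint characteristic function in each matrix in turn and inverts the expansion. More recently, Rahnama Rad *et al.* (2020) and Zou *et al.* (2026) bounded the error of CV for regularized estimators in high dimensions by stability arguments. Their rates assume a smooth loss, so they do not cover the indicators $Y_i$.

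We reprove Nakagawa's theorem without expanding the joint distribution of the two scores. Three familiar tools are used. The first is the rank-one updating formula for CV (Lachenbruch and Mickey, 1968; see also Hjort, 2026, Section 12.1.C). The second is the orthogonal invariance of normal residuals. The third is the closeness of a few coordinates on a sphere to independent normal variables (Diaconis and Freedman, 1987), and we prove the case that we need. The step that replaces the expansion is inequality (6) below: two comparisons can both fail only if a point with bounded density falls in a square of expected area $O(N^{-1})$, apart from an event of probability $O(N^{-1})$.

Section 2 states three lemmas and derives the theorem from them. Section 3 concludes, and the appendix proves the lemmas.

## 2. Asymptotic properties

Our assumptions are those of Nakagawa (2018). The two samples are independent, and $\Pi_g$ is $N_p(\boldsymbol\mu_g,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ positive definite. With $\Delta^2=(\boldsymbol\mu_1-\boldsymbol\mu_2)^\top\boldsymbol\Sigma^{-1}(\boldsymbol\mu_1-\boldsymbol\mu_2)$, the high-dimensional (HD) framework is
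$$
p,N_1,N_2\to\infty,\qquad \frac N{N_g}=O(1)\quad(g=1,2),\qquad \frac pN\to c_0\in(0,1),\qquad \Delta=O(1).
$$
We write $O_1$ for $O(N^{-1})$ and assume $b=1+O_1$ throughout. We take $N$ large enough that $p\ge2$ and $n-p>3$. The letter $C$ denotes constants independent of $N$, and $\phi$ and $\Phi$ are the density and the distribution function of $N(0,1)$.

We first express $Y_i$ through three scalars. Put
$$
m=n-4,\qquad k=\frac{N_1}{N_1-1},\qquad \boldsymbol W=n\boldsymbol S,\qquad \boldsymbol d=\bar{\boldsymbol x}_1-\bar{\boldsymbol x}_2,\qquad \boldsymbol r_i=\boldsymbol x_{1i}-\bar{\boldsymbol x}_1,
$$
and define
$$
\tau=m\,\boldsymbol d^\top\boldsymbol W^{-1}\boldsymbol d,\qquad
U_i=\frac{m}{\sqrt\tau}\,\boldsymbol r_i^\top\boldsymbol W^{-1}\boldsymbol d,\qquad
B_i=\frac{1-k\,\boldsymbol r_i^\top\boldsymbol W^{-1}\boldsymbol r_i}{1-kU_i^2/m}.
$$

**Lemma 1.** *Let $\beta=m(bk-k^{-1})$, $\gamma=mc/(n-1)$ and*
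$$
\psi(t,y)=\frac{\beta+(\gamma-\beta-t)y}{2\sqrt t},\qquad
\omega(t,y)=k\,\frac{t+(\gamma-\beta-t)y}{2\sqrt t}.
$$
*Then, almost surely,*
$$
Y_i=1\Big(U_i+\omega(\tau,B_i)\,\frac{U_i^2}m\le\psi(\tau,B_i)\Big).\tag{1}
$$

**Lemma 2.** (i) *We have $U_i^2\le m$, and $(U_1,U_2)$ has a density bounded by $\kappa\,\phi(z_1)\phi(z_2)$, where $\kappa=1+O_1$ is a constant.*

(ii) *For each $i$, the pair $(\tau,B_i)$ is independent of $(U_1,U_2)$, and $B_i\sim\mathrm{Beta}\big(\frac{n-p}2,\frac{p-1}2\big)$.*

Part (ii) concerns one $B_i$ at a time. The joint distribution of $B_1$ and $B_2$ will not be needed. Applying part (i) to a Borel set $E\subset\mathbb R^2$ and to its complement gives
$$
\big|\Pr\{(U_1,U_2)\in E\}-\Pr\{(Z_1,Z_2)\in E\}\big|\le\kappa-1=O_1,\tag{2}
$$
where $Z_1,Z_2$ are independent $N(0,1)$ variables.

The last lemma locates the right side of the inequality in (1). Put $\zeta=p/N$, $A=\Delta^2+p/N_1+p/N_2$ and
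$$
\nu=\frac12\Big(\frac{1-\zeta}{A}\Big)^{1/2}\Big\{c(1-\zeta)+p(b-1)+\frac p{N_1}-\frac p{N_2}-\Delta^2\Big\}.\tag{3}
$$

**Lemma 3.** *Let $\tau_0=\mathrm E[\tau]$ and $y_0=\mathrm E[B_i]$. Then $\beta$, $\gamma$, $\tau_0$ and $\tau_0^{-1}$ are bounded, and*
$$
\mathrm{Var}(\tau)=O_1,\qquad \mathrm{Var}(B_i)=O_1,\qquad \psi(\tau_0,y_0)=\nu+O_1.
$$

We can now prove the theorem.

**Theorem 1** (Nakagawa, 2018, Theorem 4)**.** *In the HD framework with $b=1+O_1$,*
$$
\Pr\big(D_b^{(-1)}(\boldsymbol x_{11})\le c,\ D_b^{(-2)}(\boldsymbol x_{12})\le c\big)-\Pr\big(D_b^{(-1)}(\boldsymbol x_{11})\le c\big)^2=O_1
$$
*and*
$$
\mathrm{MSE}(\hat P_{CV})=\mathrm E\big[\{\hat P_{CV}-P(2|1)\}^2\big]=O_1.
$$

**Proof.** We compare $Y_i$ with $J_i=1(U_i\le\nu)$.

*Step 1: one observation.* Let $G=\{|\tau-\tau_0|\le\tau_0/2\}$ and $T_i=\psi(\tau,B_i)$. Lemma 3 and Chebyshev's inequality give $\Pr(G^c)=O_1$. By Lemma 3 also, $\omega$, $\psi$ and the partial derivatives of $\psi$ up to second order are bounded by $C$ on the rectangle $[\tau_0/2,3\tau_0/2]\times[0,1]$.

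Suppose that $G$ occurs and $Y_i\ne1(U_i\le T_i)$. Then (1) gives $|U_i-T_i|\le CU_i^2/m$. Since $U_i^2\le m$ and $|T_i|\le C$, it follows that $|U_i|\le C$. Substituting this back, we find that
$$
\text{on }G,\qquad Y_i=1(U_i\le T_i)\quad\text{unless}\quad|U_i-T_i|\le C/N.\tag{4}
$$
So if $Y_i\ne J_i$ on $G$, then $U_i$ either lies between $T_i$ and $\nu$ or is within $C/N$ of $T_i$. In both cases $|U_i-\nu|\le|T_i-\nu|+C/N$. By the mean value theorem and Lemma 3,
$$
\text{on }G,\qquad Y_i\ne J_i\ \Longrightarrow\ |U_i-\nu|\le\delta_i:=C\big(|\tau-\tau_0|+|B_i-y_0|+N^{-1}\big).\tag{5}
$$
Each $\delta_i$ is independent of $(U_1,U_2)$ by Lemma 2, and $\mathrm E[\delta_i^2]=O_1$ by Lemma 3.

*Step 2: two observations.* If $Y_1\ne J_1$ and $Y_2\ne J_2$ on $G$, then by (5) both $|U_1-\nu|$ and $|U_2-\nu|$ are at most the larger of $\delta_1$ and $\delta_2$. The density of $(U_1,U_2)$ is at most $\kappa/(2\pi)$. Hence
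$$
\begin{aligned}
\Pr(Y_1\ne J_1,\ Y_2\ne J_2)
&\le\Pr(G^c)+\sum_{j=1}^2\Pr\big(|U_1-\nu|\le\delta_j,\ |U_2-\nu|\le\delta_j\big)\\
&\le\Pr(G^c)+\frac{\kappa}{2\pi}\sum_{j=1}^2\mathrm E[4\delta_j^2]=O_1.
\end{aligned}\tag{6}
$$

*Step 3: averaging.* If $\xi_1,\dots,\xi_{N_1}$ are exchangeable and $|\xi_i|\le1$, then their average $\bar\xi$ satisfies
$$
\mathrm E[\bar\xi^{\,2}]=\frac1{N_1}\mathrm E[\xi_1^2]+\Big(1-\frac1{N_1}\Big)\mathrm E[\xi_1\xi_2]=\mathrm E[\xi_1\xi_2]+O_1.\tag{7}
$$
The pairs $(Y_i,J_i)$ are exchangeable. We have $\mathrm E[\xi_1\xi_2]=O_1$ for $\xi_i=Y_i-J_i$ by (6), and for $\xi_i=J_i-\Phi(\nu)$ by (2). The two averages add up to $\hat P_{CV}-\Phi(\nu)$, so
$$
\mathrm E\big[\{\hat P_{CV}-\Phi(\nu)\}^2\big]=O_1.\tag{8}
$$
In particular $\mathrm{Var}(\hat P_{CV})=O_1$. Now (7) with $\xi_i=Y_i-\mathrm E[Y_i]$ gives $\mathrm{Cov}(Y_1,Y_2)=O_1$, which is the first assertion.

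From (8) we also get $\mathrm E[Y_1]=\Phi(\nu)+O(N^{-1/2})$. The probability $P(2|1)$ for sample sizes $(N_1,N_2)$ is exactly $\mathrm E[Y_1]$ for sample sizes $(N_1+1,N_2)$, with the same $b$ and $c$. These sizes satisfy our assumptions too, and replacing $N_1$ by $N_1+1$ changes (3) by $O_1$. Therefore $P(2|1)=\Phi(\nu)+O(N^{-1/2})$, and (8) yields the second assertion. $\square$

The theorem requires only this rough approximation of $P(2|1)$. Taylor's formula sharpens it and recovers the known error order (Fujikoshi and Seo, 1998; Fujikoshi, 2000), together with the order of the bias stated by Nakagawa (2018).

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$
P(2|1)=\Phi(\nu)+O_1,\qquad \mathrm E[\hat P_{CV}]-P(2|1)=O_1.
$$

**Proof.** The variable $U_1$ is independent of $(\tau,B_1)$ and has a bounded density. Thus (4) and (2) give $\mathrm E[Y_1]=\mathrm E[1_G\,\Phi(T_1)]+O_1$. Let $F=\Phi\circ\psi$ and $\boldsymbol v=(\tau-\tau_0,B_1-y_0)^\top$. Then
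$$
\big|1_G\,\Phi(T_1)-F(\tau_0,y_0)-\nabla F(\tau_0,y_0)^\top\boldsymbol v\big|\le C\|\boldsymbol v\|^2.
$$
This holds on $G$ by Taylor's formula, and on $G^c$ because $\|\boldsymbol v\|\ge\tau_0/2$ there. Since $\mathrm E[\boldsymbol v]=\boldsymbol 0$ and $\mathrm E\|\boldsymbol v\|^2=O_1$, we obtain $\mathrm E[\hat P_{CV}]=\mathrm E[Y_1]=\Phi(\nu)+O_1$. Replacing $N_1$ by $N_1+1$ as before gives the same formula for $P(2|1)$. $\square$

## 3. Conclusion

We have obtained both assertions of Theorem 4 of Nakagawa (2018) for every $b=1+O_1$ and every fixed cut-off point, with unequal sample sizes allowed. The $O(N^{-1})$ bound on the covariance does not require approximating the leave-one-out scores to that order. An approximation to order $N^{-1/2}$ is enough, because its error is squared in (6). The only moments to be computed are the means and variances of a beta variable and of a ratio of two chi-squared variables. Normality is essential to Lemma 2, so the argument does not address non-normal populations.

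## Appendix

**A.1. Proof of Lemma 1.** Deleting $\boldsymbol x_{1i}$ gives
$$
\boldsymbol x_{1i}-\bar{\boldsymbol x}_1^{(-i)}=k\boldsymbol r_i,\qquad
\boldsymbol x_{1i}-\bar{\boldsymbol x}_2=\boldsymbol r_i+\boldsymbol d,\qquad
(n-1)\boldsymbol S^{(-i)}=\boldsymbol W-k\boldsymbol r_i\boldsymbol r_i^\top.
$$
Write $h=\boldsymbol r_i^\top\boldsymbol W^{-1}\boldsymbol r_i$, $a=\boldsymbol r_i^\top\boldsymbol W^{-1}\boldsymbol d$ and $w=1-kh$. Since $\boldsymbol S^{(-i)}$ is almost surely positive definite, $w=\det(\boldsymbol W-k\boldsymbol r_i\boldsymbol r_i^\top)/\det\boldsymbol W>0$. The Sherman–Morrison formula
$$
(\boldsymbol W-k\boldsymbol r_i\boldsymbol r_i^\top)^{-1}=\boldsymbol W^{-1}+\frac kw\,\boldsymbol W^{-1}\boldsymbol r_i\boldsymbol r_i^\top\boldsymbol W^{-1}
$$
yields
$$
\begin{aligned}
\frac{D_b^{(-i)}(\boldsymbol x_{1i})}{n-1}
&=\frac\tau m+2a+h+\frac{k(h+a)^2}w-\frac{bk^2h}w\\
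&=\frac\tau m+\frac{2a+ka^2-(bk-k^{-1})(1-w)}w.
\end{aligned}
$$
Substituting first $a=\sqrt\tau\,U_i/m$ and then $w=(1-kU_i^2/m)B_i$, we get
$$
\begin{aligned}
\frac{mw}{n-1}\big\{D_b^{(-i)}(\boldsymbol x_{1i})-c\big\}
&=2\sqrt\tau\,U_i+k\tau\frac{U_i^2}m-\beta-(\gamma-\beta-\tau)w\\
&=2\sqrt\tau\,\Big\{U_i+\omega(\tau,B_i)\frac{U_i^2}m-\psi(\tau,B_i)\Big\}.
\end{aligned}
$$
Comparing signs proves (1). $\square$

**A.2. Proof of Lemma 2.** Write $\boldsymbol Q_V$ for the orthogonal projection onto a subspace $V\subset\mathbb R^N$, and $\boldsymbol e_i$ for the $i$th coordinate vector. Let $L$ be the $n$-dimensional space of vectors whose first $N_1$ entries and last $N_2$ entries each sum to zero.

Let $\boldsymbol R$ be the $N\times p$ matrix with rows $(\boldsymbol x_{gj}-\bar{\boldsymbol x}_g)^\top$, listing the first sample first. Then $\boldsymbol W=\boldsymbol R^\top\boldsymbol R$, and $\boldsymbol R$ is independent of $\boldsymbol d$. Moreover $\boldsymbol R=\boldsymbol Q_L\boldsymbol Z$, where $\boldsymbol Z$ has the independent $N_p(\boldsymbol 0,\boldsymbol\Sigma)$ rows $(\boldsymbol x_{gj}-\boldsymbol\mu_g)^\top$. Define
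$$
\boldsymbol u=(m/\tau)^{1/2}\boldsymbol R\boldsymbol W^{-1}\boldsymbol d,\qquad
M=\{\boldsymbol z\in L:\boldsymbol R^\top\boldsymbol z=\boldsymbol 0\}.
$$
Almost surely, $\boldsymbol u$ is a unit vector in $L$ and $M$ is an $(n-p)$-dimensional subspace of $L\cap\boldsymbol u^\perp$. We have $U_i=\sqrt m\,u_i$, so $U_i^2\le m$.

Let $\boldsymbol O$ be an orthogonal matrix mapping $L$ onto itself. Since $\boldsymbol O\boldsymbol R=\boldsymbol Q_L\boldsymbol O\boldsymbol Z$, the pair $(\boldsymbol O\boldsymbol R,\boldsymbol d)$ has the same distribution as $(\boldsymbol R,\boldsymbol d)$. Replacing $\boldsymbol R$ by $\boldsymbol O\boldsymbol R$ leaves $\boldsymbol W$ unchanged and turns $(\tau,\boldsymbol u,M)$ into $(\tau,\boldsymbol O\boldsymbol u,\boldsymbol OM)$. Take $\boldsymbol O$ uniformly distributed among such matrices and independent of the data. This shows two facts:

- Given $\tau$, the vector $\boldsymbol u$ is uniform on the unit sphere of $L$.
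- Given $(\tau,\boldsymbol u)$, the space $M$ is uniform among the $(n-p)$-dimensional subspaces of $L\cap\boldsymbol u^\perp$.

(i) Two orthonormal coordinates of a uniform unit vector in an $n$-dimensional space have the density $\frac{n-2}{2\pi}(1-\|\boldsymbol z\|^2)_+^{(n-4)/2}$ on $\mathbb R^2$. Here $u_i=(\boldsymbol Q_L\boldsymbol e_i)^\top\boldsymbol u$. The Gram matrix of $\boldsymbol Q_L\boldsymbol e_1$ and $\boldsymbol Q_L\boldsymbol e_2$ is $\boldsymbol\Gamma=\boldsymbol I_2-N_1^{-1}\boldsymbol 1\boldsymbol 1^\top$, with eigenvalues $1$ and $1-2/N_1$. Hence the density of $(U_1,U_2)$ is
$$
\frac\kappa{2\pi}\Big(1-\frac{\boldsymbol z^\top\boldsymbol\Gamma^{-1}\boldsymbol z}m\Big)_+^{m/2}\le\frac\kappa{2\pi}e^{-\|\boldsymbol z\|^2/2},\qquad
\kappa=\frac{n-2}{(n-4)\sqrt{1-2/N_1}}=1+O_1.
$$

(ii) The projection of $\boldsymbol e_i$ onto $L\cap\boldsymbol u^\perp$ is $\boldsymbol f_i=\boldsymbol Q_L\boldsymbol e_i-u_i\boldsymbol u$, which is almost surely nonzero. Since $(\boldsymbol Q_L)_{ii}=k^{-1}$ and $\boldsymbol Q_M=\boldsymbol Q_L-\boldsymbol R\boldsymbol W^{-1}\boldsymbol R^\top$,
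$$
\|\boldsymbol f_i\|^2=k^{-1}-U_i^2/m,\qquad
\|\boldsymbol Q_M\boldsymbol f_i\|^2=\|\boldsymbol Q_M\boldsymbol e_i\|^2=k^{-1}-\boldsymbol r_i^\top\boldsymbol W^{-1}\boldsymbol r_i.
$$
Thus $B_i=\|\boldsymbol Q_M\boldsymbol f_i\|^2/\|\boldsymbol f_i\|^2$. Given $(\tau,\boldsymbol u)$, this is the squared length of the projection of a fixed unit vector onto a uniform $(n-p)$-dimensional subspace of an $(n-1)$-dimensional space. Its conditional distribution is therefore $\mathrm{Beta}\big(\frac{n-p}2,\frac{p-1}2\big)$, whatever the value of $(\tau,\boldsymbol u)$. So $\tau$, $\boldsymbol u$ and $B_i$ are mutually independent. $\square$

**A.3. Proof of Lemma 3.** We use the standard fact behind Hotelling's $T^2$ (Muirhead, 1982, Theorem 3.2.12): if $\boldsymbol W\sim W_p(n,\boldsymbol\Sigma)$, $n\ge p$, is independent of an almost surely nonzero vector $\boldsymbol d$, then $\boldsymbol d^\top\boldsymbol\Sigma^{-1}\boldsymbol d/\boldsymbol d^\top\boldsymbol W^{-1}\boldsymbol d$ is $\chi^2_{n-p+1}$ and is independent of $\boldsymbol d$. Consequently
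$$
\tau=\frac{mN}{N_1N_2}\cdot\frac{V_1}{V_2},\qquad V_1\sim\chi_p^2(\lambda),\quad V_2\sim\chi^2_{n-p+1},\quad\lambda=\frac{N_1N_2}N\Delta^2,
$$
with $V_1$ and $V_2$ independent. The first two moments of $V_1$ and $V_2^{-1}$ give
$$
\tau_0=\frac{mA}{n-p-1},\qquad
\frac{\mathrm E[\tau^2]}{\tau_0^2}=\Big\{1+\frac{2(p+2\lambda)}{(p+\lambda)^2}\Big\}\frac{n-p-1}{n-p-3}=1+O_1.
$$
By Lemma 2, $y_0=(n-p)/(n-1)$ and $\mathrm{Var}(B_i)=2y_0(1-y_0)/(n+1)=O_1$.

In the HD framework, $A$ and $1-\zeta$ are bounded and bounded away from zero. Using $k-k^{-1}=(N_1-1)^{-1}+N_1^{-1}$ and $b=1+O_1$, we obtain
$$
(\beta,\ \gamma,\ \tau_0,\ y_0)=\Big(N(b-1)+\frac{2N}{N_1},\ \ c,\ \ \frac A{1-\zeta},\ \ 1-\zeta\Big)+O_1.
$$
Hence $\beta,\gamma,\tau_0,\tau_0^{-1}$ are bounded, and $\mathrm{Var}(\tau)=O_1$. Inserting these four values in $\psi(\tau_0,y_0)=\{\beta(1-y_0)+(\gamma-\tau_0)y_0\}/(2\sqrt{\tau_0})$ gives $\nu+O_1$. $\square$

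## References

[1] P. Diaconis and D. Freedman, A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.*, **23** (1987), 397–423.

[2] Y. Fujikoshi, Error bounds for asymptotic approximations of the linear discriminant function when the sample sizes and dimensionality are large. *J. Multivariate Anal.*, **73** (2000), 1–17.

[3] Y. Fujikoshi and T. Seo, Asymptotic approximations for EPMC's of the linear and the quadratic discriminant functions when the sample sizes and the dimension are large. *Random Oper. Stochastic Equations*, **6** (1998), 269–280.

[4] N. L. Hjort, Notes on the theory of statistical symbol recognition. arXiv:2606.11726 (2026).

[5] P. A. Lachenbruch and M. R. Mickey, Estimation of error rates in discriminant analysis. *Technometrics*, **10** (1968), 1–11.

[6] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, New York, 1982.

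[7] T. Nakagawa, Estimating the probabilities of misclassification using CV when the dimension and the sample sizes are large. *Hiroshima Math. J.*, **48** (2018), 373–411.

[8] K. Rahnama Rad, W. Zhou and A. Maleki, Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. arXiv:2003.01770 (2020).

[9] A. Zollanvari, U. M. Braga-Neto and E. R. Dougherty, Analytic study of performance of error estimators for linear discriminant analysis. *IEEE Trans. Signal Process.*, **59** (2011), 4238–4255.

[10] H. Zou, K. Rahnama Rad and A. Maleki, A stability theory of cross-validation: Bias and variance in high dimensions. arXiv:2612.22189 (2026).
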